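# Quadratic Width Theorems for Sinusoidal Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gleyzer, Nguyen, Ramakrishnan and Reinhardt [1] approximate continuous functions of $n$ variables by two-layer sinusoidal Kolmogorov-Arnold networks of width $2n+1$. We ask how far this result can be improved when the total outer amplitude is controlled. The critical width turns out to be quadratic in $n$.

At width $2n^2+1$, one fixed inner layer represents exactly every function that networks of unlimited width can represent with summable outer amplitudes. At width $4n^2$, the amplitude grows by at most a dimension-free factor. Conversely, we construct a function with a representation of amplitude $1$ whose accurate approximation at width $m$ requires amplitude $\exp(cn^2/m)$, even if the inner functions are adapted to it. At width $2n+1$ this is exponential in $n$. Finally, below width $cn^2/\log n$ the exact representation theorem fails for every inner layer of Lorentz-Sprecher form.

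## 1. Introduction

Hilbert's thirteenth problem led to the discovery that addition and functions of one variable generate all continuous functions. Kolmogorov [2] found continuous functions $\psi_{pq}$ such that every $f\in C([0,1]^n)$ can be written as

$$f(x)=\sum_{q=1}^{m}\Phi_q(h_q(x)),\qquad h_q(x)=\sum_{p=1}^n\psi_{pq}(x_p),\tag{1}$$

with $m=2n+1$ and continuous $\Phi_q$. Lorentz [3] and Sprecher [4] showed that one outer function suffices and that one may take $\psi_{pq}=\lambda_p\psi_q$. Hedberg [5] and Kahane [6] gave proofs by Baire category. Sternfeld [7] proved that $2n+1$ cannot be lowered for fixed inner functions when $n\ge2$. Recent variants treat unbounded domains [8] and approximation with smooth inner functions [9].

Kolmogorov-Arnold networks (KANs) [10] turn (1) into a trainable model. In the SineKAN of [1], the inner and outer functions are finite sums of sinusoids, and the main theorem there states that width $2n+1$ gives uniform approximation. It places no bound on the amplitudes. For perceptrons, the sum of the absolute output weights underlies Barron's dimension-free theory [11]. The same sum measures how much errors in the hidden units can be magnified.

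In this paper, a *network of width $m$* is an expression

$$u(x)=\sum_{q=1}^m\sum_{j}B_{qj}\sin\big(\nu_{qj}h_q(x)+\gamma_{qj}\big),\qquad \mathcal A(u):=\sum_{q,j}|B_{qj}|<\infty,\tag{2}$$

where the $h_q$ are as in (1), with arbitrary continuous $\psi_{pq}$. We call $\mathcal A(u)$ its *amplitude*. Every two-layer SineKAN has this form. Allowing infinite width gives a Banach space $V$, normed by the least amplitude, which consists of the real elements of Varopoulos's tensor algebra [12]. For $n\ge2$ it is smaller than $C([0,1]^n)$. The strongest possible representation theorem for (2) is therefore one that covers all of $V$.

The closest earlier results come from harmonic analysis. For $n=1$ the problem is essentially the construction of Helson curves [5, 13]. Varopoulos [12] showed that a single term suffices if the cube is replaced by a product of Cantor sets. We know of no earlier determination of the width needed on the cube for $n\ge2$. Table 1 compares our results with the classical ones.

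| Version | Targets | Outer functions | Width |
|---|---|---|---|
| Kolmogorov, Sternfeld | continuous, exact | continuous | $2n+1$, optimal |
| Gleyzer et al. | continuous, approximate | sine sums, no amplitude bound | $2n+1$ |
| Theorems 1 and 2 | $V$, approximate | sine sums, dimension-free amplitude | order $n^2$, optimal |
| Theorems 1 and 3 (Lorentz-Sprecher form) | $V$, exact | absolutely convergent sine series | between $cn^2/\log n$ and $2n^2+1$ |

*Table 1: Width in versions of the representation theorem.*

Section 2 proves the representation theorem. Section 3 gives the lower bound on amplitudes, and Section 4 shows that exact representation fails at small width. Section 5 discusses the limits of these results.

## 2. Sinusoidal Representation Theorem

Call $\theta$ *additive* if $\theta(x)=\sum_p\theta_p(x_p)$ with continuous $\theta_p:[0,1]\to\mathbb R$. Define

$$\|f\|_V=\inf\Big\{\sum_j|c_j|:\ f=\sum_jc_j\sin\theta^{(j)},\ \theta^{(j)}\text{ additive}\Big\},$$

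and let $V$ be the space on which this is finite. It is a quotient of an $\ell^1$ space, hence complete, and $\|f\|_\infty\le\|f\|_V$. Every network satisfies $\|u\|_V\le\mathcal A(u)$.

A continuous function $g$ of one variable can be written as $\|g\|_\infty\cos\beta$ with $\beta$ continuous. The product-to-sum formula then gives $\|g(x_p)\sin\theta\|_V\le\|g\|_\infty$. Applying this one coordinate at a time, together with the formula for a difference of sines, we obtain

$$\Big\|\prod_pg_p(x_p)\Big\|_V\le\prod_p\|g_p\|_\infty,\qquad \|\sin\theta-\sin\theta'\|_V\le\sum_p\|\theta_p-\theta_p'\|_\infty.\tag{3}$$

Throughout this section, fix rationally independent reals $\lambda_1,\dots,\lambda_n$, positive frequencies $\nu_j\to\infty$, and arbitrary phases $\gamma_j$. Linearly spaced frequencies and phases are allowed.

**Theorem 1.** *Let $m>2n^2$. There are nondecreasing $1$-Lipschitz functions $\psi_1,\dots,\psi_m:[0,1]\to[0,1]$ with the following property. For every $f\in V$ and every $K>(1-2n^2/m)^{-1}$, there are reals $B_j$ such that*

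$$f(x)=\sum_{q=1}^m\sum_{j}B_j\sin\Big(\nu_j\sum_{p=1}^n\lambda_p\psi_q(x_p)+\gamma_j\Big),\qquad m\sum_j|B_j|\le K\|f\|_V.$$

The proof uses two lemmas. The first adapts the argument by which Nisan and Szegedy [14] bound block sensitivity in terms of polynomial degree. The second follows the category method of [5, 6].

**Lemma 1.** *Let $\theta$ and $\kappa_q=\sum_p\kappa_{pq}(x_p)$, $1\le q\le m$, be additive. Suppose that for each $p$ and $t$, at most one $q$ has $\kappa_{pq}(t)\notin2\pi\mathbb Z$. Then*

$$\Big\|\sin\theta-\frac1m\sum_{q=1}^m\sin(\theta+\kappa_q)\Big\|_V\le\frac{2n^2}m.$$

*Proof.* Consider the $V$-valued polynomial

$$P(s)=\sum_{S\subset\{1,\dots,m\}}s^{|S|}(1-s)^{m-|S|}\sin\Big(\theta+\sum_{q\in S}\kappa_q\Big).$$

For $0\le s\le1$ it is a convex combination, so $\|P(s)\|_V\le1$. At a given $x$, at most $n$ indices $q$ have $\kappa_q(x)\notin2\pi\mathbb Z$. Summing over the membership in $S$ of the other indices shows that $P(s)(x)$ has degree at most $n$ in $s$. Hence so does $P$.

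Markov's inequality states that a real polynomial of degree at most $n$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2n^2$ there. Composing $P$ with linear functionals of norm one gives $\|P'(0)\|_V\le2n^2$. Since $P'(0)=\sum_q(\sin(\theta+\kappa_q)-\sin\theta)$, the lemma follows. ∎

**Lemma 2.** *Let $m\ge2$. There are nondecreasing $1$-Lipschitz functions $\psi_1,\dots,\psi_m:[0,1]\to[0,1]$ with the following property. For all continuous $\theta_1,\dots,\theta_n$ and all $\delta>0$, there is an index $j$ such that, at each $t\in[0,1]$, all but at most one $q$ satisfy*

$$\max_p\ \operatorname{dist}\big(\nu_j\lambda_p\psi_q(t)+\gamma_j/n-\theta_p(t),\,2\pi\mathbb Z\big)<\delta.\tag{4}$$

*Proof.* Let $X$ be the set of $m$-tuples of nondecreasing functions $\psi_q:[0,1]\to[0,1]$ whose sum is $1$-Lipschitz. It is complete in the uniform metric. Let $U(\theta,\delta)\subset X$ consist of the tuples for which a suitable $j$ exists. For fixed $j$, the second largest of the $m$ left sides of (4) is continuous in $(t,\psi)$. Hence $U(\theta,\delta)$ is open.

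To prove density, take $\psi\in X$ and $0<\beta<1/2$, and put $\tilde\psi_q(t)=(1-2\beta)\psi_q(t)+\beta t/m$. Choose an integer $T>1/\beta$ such that each $\theta_p$ varies by less than $\delta/2$ on intervals of length $1/T$.

By Kronecker's theorem there is an $S$ such that $s\mapsto(\lambda_ps)_p$ maps every interval of length $S$ onto a $\delta/2$-dense subset of $(\mathbb R/2\pi\mathbb Z)^n$. Choose $j$ with $S/\nu_j\le\beta/(mT)$. For $0\le r\le T$ we can then select

$$a_{rq}\in\Big[\tilde\psi_q(r/T),\ \tilde\psi_q(r/T)+\frac\beta{mT}\Big]$$

so that $\nu_j\lambda_pa_{rq}+\gamma_j/n-\theta_p(r/T)$ is within $\delta/2$ of $2\pi\mathbb Z$ for every $p$. These numbers lie in $[0,1]$, are nondecreasing in $r$, and satisfy $\sum_q(a_{r+1,q}-a_{rq})\le1/T$.

On $[r/T,(r+1)/T]$, move from $(a_{rq})_q$ to $(a_{r+1,q})_q$ at constant speed, changing one coordinate at a time. The resulting tuple lies in $U(\theta,\delta)$ and is within $3\beta+2/T<5\beta$ of $\psi$. Thus $U(\theta,\delta)$ is dense.

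By Baire's theorem, some tuple lies in $U(\theta,\delta)$ for all rational $\delta>0$ and all $\theta$ in a countable dense set. By the triangle inequality it works for all $\theta$ and $\delta$. ∎

*Proof of Theorem 1.* Take the functions of Lemma 2, and put

$$u_j(x)=\frac1m\sum_q\sin\Big(\nu_j\sum_p\lambda_p\psi_q(x_p)+\gamma_j\Big).$$

Fix $0<\delta<1$. Choose a continuous $\rho:\mathbb R\to\mathbb R$ with $|\rho(s)-s|\le\delta$ that maps the $\delta$-neighborhood of $2\pi\mathbb Z$ into $2\pi\mathbb Z$. Given an additive $\theta$, take $j$ from Lemma 2. The functions $\kappa_{pq}=\rho(\nu_j\lambda_p\psi_q+\gamma_j/n-\theta_p)$ satisfy the hypothesis of Lemma 1. Together with (3), this gives

$$\|\sin\theta-u_j\|_V\le2n^2/m+n\delta.$$

Make this replacement in every term of a nearly optimal expansion of $f$. We obtain $g=\sum_jb_ju_j$ with

$$\sum_j|b_j|\le(1+\delta)\|f\|_V,\qquad\|f-g\|_V\le\tau\|f\|_V,\qquad\tau=(1+\delta)\Big(\frac{2n^2}m+n\delta\Big).$$

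For small $\delta$ we have $\tau<1$ and $(1+\delta)/(1-\tau)\le K$. Repeating the step on the successive remainders and summing the geometric series proves the theorem. ∎

## 3. Amplitude Lower Bound for Two-layer Neural Networks

We now show that the quantity $n^2/m$ in Theorem 1 has the right order. As in [1], all parameters of the approximating network may depend on the target and on the accuracy.

Let $m\ge n\ge4$, $k=\lfloor n/2\rfloor-1$ and $L=4km$. For $1\le j\le L$, put

$$\chi_j(s)=\Big|\frac1L\sum_{r=0}^{L-1}e^{2\pi ir(s-j/L)}\Big|^2,\qquad\Theta_j(x)=\pi\sum_{r=1}^k\big(x_{2r}-\chi_j(x_{2r-1})\big).$$

The function $\chi_j$ takes values in $[0,1]$. It equals $1$ at $j/L$ and vanishes at the other points $j'/L$, $1\le j'\le L$. Our target is

$$f(x)=\frac1L\sum_{j=1}^L\cos\big(\Theta_j(x)+2\pi j(x_{n-1}+x_n)\big).\tag{5}$$

It is a real-analytic network of width $L$ and amplitude $1$.

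**Theorem 2.** *For the function (5), every network $u$ of width $m$ satisfies*

$$\mathcal A(u)+mn2^n\|f-u\|_\infty\ \ge\ \exp\Big(\frac{k^2}{800\,m}\Big).$$

In particular, for $m=2n+1$ and large $n$, uniform error $3^{-n}$ requires amplitude $e^{cn}$, where $c>0$ is absolute.

The proof rests on a multilinear form built from Grover's search iteration [15]. The decay $e^{-ck^2/m}$ is familiar from small-error quantum search [16]. Here it must hold when the unmarked entries are arbitrary and change from one query to the next. We write $\|F\|_1$ for the sum of the absolute values of the coefficients of a multilinear form $F$.

**Lemma 3.** *Let $k,m\ge1$ be any integers and let $\eta=e^{-k^2/(400m)}$. In $\mathbb C^{m+1}$, with coordinates $z_0,\dots,z_m$, put*

$$z^*=(-1,1,\dots,1),\qquad Z_q=\{z:\ \max_\ell|z_\ell|\le1,\ z_q=z_0\}\quad(1\le q\le m).$$

*There is a $k$-linear form $F$ with real coefficients such that $F(z^*,\dots,z^*)=1$, $\|F\|_1\le(3.4)^k$, and $|F|\le\eta$ on $Z_q\times\dots\times Z_q$ for every $q$.*

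*Proof.* Denote the arguments by $z^1,\dots,z^k$. If $m\le k$, take

$$F=\prod_{q\le m}\frac{z^q_q-z^q_0}2\prod_{r>m}z^r_1.$$

From now on assume $m>k$. For an integer $1\le R\le k$, define $v^0=(1,\dots,1)\in\mathbb C^{m+1}$ and

$$v^r_\ell=\frac2m\sum_{\ell'=1}^mz^r_{\ell'}v^{r-1}_{\ell'}-z^r_\ell v^{r-1}_\ell\qquad(0\le\ell\le m,\ 1\le r\le R).$$

Each $v^R_\ell$ is an $R$-linear form with $\|v^R_\ell\|_1\le3^R$. Induction gives two further facts.

* If all arguments equal $z^*$, then $v^R=v^*:=(2R+1,1,\dots,1)$.
* If all arguments lie in $Z_q$, then $v^R_q=v^R_0$, $\ \frac1m\sum_{\ell\ge1}|v^R_\ell|^2\le1$, and $|v^R_0|\le2R+1$.

For the second fact, note that on the coordinates $1,\dots,m$ each step is a diagonal contraction followed by a reflection. The average in the recursion therefore has modulus at most $1$, so $|v^r_0|\le2+|v^{r-1}_0|$.

For $v\in\mathbb C^{m+1}$, define linear forms and a Hilbert norm by

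$$a=\frac{v_0}{2R+1},\quad b_\ell=\frac{v_\ell-a}{2R},\quad c=\frac1m\sum_{\ell=1}^m\frac{v_\ell+a}2,\quad\|v\|^2=\frac{|a|^2}2+\frac1{2m}\sum_{\ell=1}^m|v_\ell|^2.$$

Convexity and the parallelogram law give

$$|c|^2+y\le\|v\|^2,\qquad\text{where }y=\frac{R^2}m\sum_{\ell=1}^m|b_\ell|^2.\tag{6}$$

At $v^*$ we have $a=c=1$ and $b_1=\dots=b_m=0$. On the hyperplane $E_q=\{v_q=v_0\}$ we have $b_q=a$. Arguments in $Z_q$ produce a vector $v^R$ in the unit ball of $E_q$.

*Case $k^2<68m$.* Take $R=k$ and $F=c(v^R)$, so that $\|F\|_1\le3^k$. Let the arguments lie in $Z_q$. If $|a|\ge1/2$, then (6) gives $|c|^2\le1-k^2/(4m)$. Otherwise $|c|\le3/4$. In both cases $|c|\le\eta$.

*Case $k^2\ge68m$.* Take $R=\lceil16m/k\rceil$, so that $R\le17m/k\le k/4$, and let $D=\lfloor k/(4R)\rfloor$. Then

$$D\ge\frac k{8R}\ge\frac{k^2}{136m},\qquad R^2D\ge2m.$$

Let $e_j$ be the $j$th elementary symmetric polynomial. Define a homogeneous polynomial of degree $4D$ by

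$$P(v)=c^{2D}\sum_{j=0}^D(-1)^ja^{2D-2j}e_j(b_1^2,\dots,b_m^2).$$

Then $P(v^*)=1$. On $E_q$ the sum telescopes to $(-1)^De_D\big((b_\ell^2)_{\ell\ne q}\big)$, because $b_q=a$. By (6), on the unit ball of $E_q$,

$$|P|\le(1-y)^D\,\frac{(my/R^2)^D}{D!}\le\Big(\frac{em}{4R^2D}\Big)^D\le e^{-D}\le\eta.$$

Let $\tilde P$ be the symmetric $4D$-linear form with $\tilde P(v,\dots,v)=P(v)$. Banach's theorem [17] states that a symmetric multilinear form on a real or complex Hilbert space has the same norm as its diagonal polynomial. Hence $|\tilde P|\le\eta$ whenever all its arguments lie in the unit ball of $E_q$.

Split $z^1,\dots,z^{4DR}$ into $4D$ groups of length $R$. Form $v^R$ from each group, and substitute these vectors into $\tilde P$. Multiplying by $\prod_{r>4DR}z^r_1$ gives a form $F$ with the required values.

It remains to bound $\|F\|_1$. The symmetric form of a product of linear forms is the average of their tensor products over all orderings. After substitution, $a$ and $c$ have coefficient norm at most $3^R$, and each $b_\ell$ has coefficient norm at most $3^R/R$. Since $m/R^2\le D/2\le k/8$,

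$$\|F\|_1\le3^{4DR}\sum_j\binom mjR^{-2j}\le3^ke^{k/8}\le(3.4)^k.\qquad∎$$

*Proof of Theorem 2.* Fix $u$. Let $h^r_q$ be the part of $h_q$ that depends on $(x_{2r-1},x_{2r})$. Call $j$ *bad* if, for some $q$ and some $r\le k$, the value $h^r_q(j/L,0)$ is the strict maximum or strict minimum of the $L$ values $h^r_q(j'/L,0)$. At most $2km=L/2$ indices are bad.

Suppose $j$ is not bad, and put $P_{r0}=(j/L,0)$. The graph of $\chi_j$ is connected and contains all the other points $(j'/L,0)$. By the intermediate value theorem, for each $q$ and $r$ it contains a point $P_{rq}$ with $h^r_q(P_{rq})=h^r_q(P_{r0})$. Using the coefficients of the form in Lemma 3, define a measure on $[0,1]^{2k}$ by

$$\mu_j=\eta^{-1}\sum_{\ell_1,\dots,\ell_k=0}^mF_{\ell_1\dots\ell_k}\,\delta_{(P_{1\ell_1},\dots,P_{k\ell_k})}.$$

On the points $P_{r0},\dots,P_{rm}$, the function $(s,t)\mapsto e^{\pm i\pi(t-\chi_j(s))}$ has value vector $z^*$. The function $e^{i\nu h^r_q}$ has value vector in $Z_q$. Also $\eta^{-1}\le e^{k/400}$. Hence, for all $q$ and all real $\nu$,

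$$\mu_j(e^{\pm i\Theta_j})=\eta^{-1},\qquad\big|\mu_j\big(e^{i\nu\sum_rh^r_q}\big)\big|\le1,\qquad\|\mu_j\|\le4^k.\tag{7}$$

For bad $j$, let $\mu_j$ be a unit point mass at a zero of $\Theta_j$. Then (7) holds with $1$ in place of $\eta^{-1}$.

Now put

$$\mu=\sum_{1\le|j|\le L}\mu_{|j|}\otimes e^{-2\pi ij(x_{n-1}+x_n)}\,dx_{n-1}\,dx_n,$$

setting the unused variable $x_{n-2}$ to $0$ if $n$ is odd. Then $\|\mu\|\le2L\cdot4^k\le mn2^n$. By orthogonality,

$$\mu(f)\ge\tfrac12(1+\eta^{-1})\ge\eta^{-1/2}.$$

Fix $q$ and $\nu$. Let $\alpha_j$ and $\beta_j$ be the Fourier coefficients on $[0,1]$ of the unimodular functions $e^{i\nu\psi_{n-1,q}}$ and $e^{i\nu\psi_{nq}}$. By (7), Cauchy-Schwarz and Parseval's identity,

$$|\mu(e^{i\nu h_q})|\le\sum_j|\alpha_j\beta_j|\le1.$$

Therefore $|\mu(u)|\le\mathcal A(u)$. It follows that $\eta^{-1/2}\le\mathcal A(u)+\|\mu\|\,\|f-u\|_\infty$, which is the claim. ∎

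Let $K(n,m)$ be the infimum of those $K$ for which every $f$ with $\|f\|_V\le1$ is a uniform limit of finite two-layer SineKANs of width $m$ and amplitude at most $K$.

**Corollary.** *For $n\ge4$ and $m\ge4n^2$,*

$$\frac{n^2}{20000\,m}\le\log K(n,m)\le\frac{4n^2}m,$$

*and the lower bound holds for all $m\ge n$. Consequently, for each fixed $K>1$, the least width with $K(n,m)\le K$ has order $n^2$.*

*Proof.* The lower bound follows from Theorem 2, since $k\ge n/5$. For the upper bound, truncate the outer series in Theorem 1, and then approximate each $\psi_q$ uniformly by a cosine polynomial. Finally use $(1-s)^{-1}\le e^{2s}$ for $0\le s\le1/2$. The last assertion follows because $K(n,m)$ is nonincreasing in $m$. ∎

## 4. Failure of Exact Representation at Small Width

Theorem 2 leaves open whether Theorem 1 holds at width $2n+1$ with a constant depending on $n$. For large $n$ it does not.

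**Theorem 3.** *Let $n\ge6$ and $k=\lfloor(n-2)/4\rfloor$, and suppose that $400\,m\log(3m)<k^2$. For any reals $\lambda_p$ and any continuous $\psi_1,\dots,\psi_m$, some $f\in V$ is not of the form (2) with $h_q(x)=\sum_p\lambda_p\psi_q(x_p)$.*

The idea is to use Lemma 3 as a filter that retains one outer function and suppresses the high frequencies of all the others.

Say that $\psi_1,\dots,\psi_m$, with $m\ge2$, are *nowhere collinear* on an open interval $I$ if, for $q\ne\ell$, the map $(\psi_q,\psi_\ell)$ sends no subinterval into a line. In particular, no $\psi_q$ is constant on a subinterval. A map is *open at* a point if it sends every neighborhood of that point onto a neighborhood of its value. We also use the fact that a continuous map on a compact box has a Borel right inverse on its image, given by the lexicographically smallest preimage.

**Lemma 4.** *Let the $\psi_q$ be nowhere collinear on $I$, let $\lambda,\lambda'\ne0$, and put $g_q(s,t)=\lambda\psi_q(s)+\lambda'\psi_q(t)$. There is a point of $I$ at which every $\psi_q$ is open. There is a point of $I^2$ at which every map $(g_q,g_\ell)$, $q\ne\ell$, is open.*

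*Proof.* We first recall why the sum of two planar curves $\alpha,\beta$, neither lying in a line, has nonempty interior (compare [18]). Pass to subcurves with independent chords. After a linear change of coordinates and a reparametrization, $\alpha(1)-\alpha(0)=(1,0)$ and $\beta(1)-\beta(0)=(0,1)$. Extend the curves by $\alpha(s+1)=\alpha(s)+(1,0)$ and $\beta(t+1)=\beta(t)+(0,1)$.

The map $(s,t)\mapsto\alpha(s)+\beta(t)$ is then a bounded perturbation of the identity, so it is onto by Brouwer's theorem. Countably many translates of the compact set $\alpha([0,1])+\beta([0,1])$ therefore cover the plane. By Baire's theorem this set has interior.

It follows that each map $H$ named in the lemma sends nonempty open sets to sets with interior. For $\delta>0$, take the union of the sets $S\cap H^{-1}(\operatorname{int}H(S))$ over all open $S$ of diameter less than $\delta$. This union is open and dense. Intersecting over the finitely many $H$ and over $\delta=1,\frac12,\frac13,\dots$ gives the required points. ∎

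**Lemma 5.** *Let the $\psi_q$ be nowhere collinear on $I$, and let $\lambda_1,\dots,\lambda_{4k}\ne0$. There is $w^0\in I^{4k}$ such that the functions*

$$H_q(w)=\sum_{p=1}^{4k}\lambda_p\big(\psi_q(w_p)-\psi_q(w^0_p)\big)$$

*have the following property. For every $q$ and every neighborhood $U$ of $w^0$, some finite real measure $\phi$ carried by $U\cap\{H_q=0\}$ satisfies*

$$\int d\phi=1,\qquad\limsup_{|\nu|\to\infty}\Big|\int e^{i\nu H_\ell}\,d\phi\Big|\le\eta=e^{-k^2/(400m)}\quad(\ell\ne q).$$

*Proof.* Group the variables into $2k$ pairs. For the $r$th pair, choose $P^r\in I^2$ by Lemma 4, and put $w^0=(P^1,\dots,P^{2k})$. Write $H_\ell=\sum_rg^r_\ell$, where $g^r_\ell$ depends on the $r$th pair and vanishes at $P^r$.

Fix $q$ and $U$. By openness, there are $\tau>0$ and Borel maps $P^r_\ell$, $\ell\ne q$, from $[-\tau,\tau]$ into a neighborhood of $P^r$ such that

$$g^r_q(P^r_\ell(t))=0,\qquad g^r_\ell(P^r_\ell(t))=t.$$

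We take these neighborhoods small enough that their product lies in $U$.

Let $T,T'$ be independent and uniform on $[-\tau,\tau]$. For $1\le r\le k$, define measures on the product of pairs $2r-1$ and $2r$ as follows. Put $\alpha_{rq}=\delta_{(P^{2r-1},P^{2r})}$ and $\alpha_{r0}=-\alpha_{rq}$. For $\ell\ne0,q$, put

$$\alpha_{r\ell}(G)=2\,\mathbb E\,G\big(P^{2r-1}_\ell(T),P^{2r}_\ell(T')\big)-\mathbb E\,G\big(P^{2r-1}_\ell(T),P^{2r}_\ell(-T)\big).$$

With $F$ from Lemma 3, let

$$\phi=\sum F_{\ell_1\dots\ell_k}\,\alpha_{1\ell_1}\otimes\dots\otimes\alpha_{k\ell_k}.$$

This measure is carried by $U\cap\{H_q=0\}$. The total masses of $\alpha_{r0},\dots,\alpha_{rm}$ form the vector $z^*$, so $\int d\phi=1$.

Fix $\ell\ne q$. Then $\int e^{i\nu H_\ell}d\phi=F(z^1,\dots,z^k)$, where

$$z^r_{\ell'}=\alpha_{r\ell'}\big(e^{i\nu g^{2r-1}_\ell}\otimes e^{i\nu g^{2r}_\ell}\big).$$

We have $z^r_0=-1$ and $z^r_q=1$. Every other entry has the form $\mathbb E[(2\,\mathbb EX-X)Y]$ with $|X|=|Y|=1$. Its modulus is at most $1$, because $\mathbb E|2\,\mathbb EX-X|^2=\mathbb E|X|^2$. Finally,

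$$z^r_\ell=2\Big(\frac{\sin\nu\tau}{\nu\tau}\Big)^2-1\longrightarrow-1=z^r_0\qquad(|\nu|\to\infty).$$

Thus the distance from each $z^r$ to $Z_\ell$ tends to zero, and Lemma 3 gives the bound. ∎

*Proof of Theorem 3.* Suppose that every $f\in V$ has such a representation. Apply the open mapping theorem to the map from $\ell^1(\{1,\dots,m\}\times\mathbb R^2)$ onto $V$ defined by (2). It gives a constant $K$ such that amplitude $K\|f\|_V$ always suffices. The coordinate functions belong to $V$, so every $\lambda_p$ is nonzero.

*Step 1: reduction.* Start with $I=(0,1)$. If some pair $(\psi_q,\psi_\ell)$ maps a subinterval into a line, replace $I$ by that subinterval. One of $h_q,h_\ell$ is then an affine function of the other on $I^n$, so the two terms merge without any increase in amplitude.

This process terminates. At least two terms remain, since $V$ separates points and no continuous real function on $I^n$ is injective. The hypothesis on $m$ is preserved when $m$ decreases. We may therefore assume that the $\psi_q$ are nowhere collinear on $I$, that the representations hold on $I^n$, and that $3m\eta<1$.

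Let $w=(x_1,\dots,x_{4k})$ and $y=(x_{4k+1},x_{4k+2})$, and freeze any other variables in $I$. Take $w^0$ and $H_q$ from Lemma 5. By Lemma 4, choose $t_0\in I$ at which every $\psi_q$ is open. Up to a constant, which we absorb into the outer function, $h_q=G_q(y)+H_q(w)$ with $G_q(t_0,t_0)=0$.

*Step 2: a sequence of representations.* The set $Z=\bigcup_q\{H_q=0\}$ is closed and nowhere dense in $I^{4k}$, and it contains $w^0$. Choose distinct points $w^j\to w^0$ outside $Z$. Choose products $\beta_j(w)$ of univariate bump functions, with disjoint supports missing $Z$, such that $\beta_j(w^j)=1$ and, by (3), $\|\beta_j\|_V\le1$.

Represent each $\beta_j$ with amplitude at most $K$. Pass to a subsequence along which all the outer functions converge weak-$*$ in $L^\infty(\mathbb R)$, and put $f_j=\beta_j-\beta_{j+1}$. Then

$$f_j(w)=\sum_q\Phi^j_q\big(G_q(y)+H_q(w)\big),\qquad f_j|_Z=0,\qquad f_j(w^j)=1.\tag{8}$$

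These representations have amplitude at most $2K$, and $\Phi^j_q\to0$ weak-$*$.

Define local norms, with $\sigma$ ranging over finite complex measures, by

$$\|\Phi\|_\delta=\inf\Big\{\|\sigma\|:\ \Phi(t)=\int e^{i\nu t}d\sigma(\nu)\text{ for }|t|\le\delta\Big\},\qquad N(\delta)=\max_q\limsup_j\|\Phi^j_q\|_\delta.$$

The function $N$ is nondecreasing and bounded by $2K$. Evaluating (8) at $y=(t_0,t_0)$ and $w=w^j$ shows that $N(\delta)\ge1/m$ for every $\delta>0$. Hence $0<N(0+)<\infty$.

*Step 3: isolating one outer function.* Fix $\delta>0$ and $q$. Take $\phi$ from Lemma 5, with $U$ so small that every $|H_\ell|\le\delta$ on $U$. Integrating (8) against $\phi$ gives

$$\Phi^j_q(G_q(y))=-\sum_{\ell\ne q}\Psi^j_\ell(G_\ell(y)),\qquad\Psi^j_\ell(t)=\int\Phi^j_\ell(t+H_\ell(w))\,d\phi(w).\tag{9}$$

The multipliers $S_\ell(\nu)=\int e^{i\nu H_\ell}d\phi$ are bounded, and $|S_\ell(\nu)|\le2\eta$ for large $|\nu|$. Choose a smooth even probability density $\kappa$ supported in $[-\delta,\delta]$, with $0\le\hat\kappa\le1$. Make it so concentrated that $|S_\ell|(1-\hat\kappa)\le2\eta$ everywhere, for all $\ell\ne q$. Then

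$$\|\Psi^j_\ell-\Psi^j_\ell*\kappa\|_\delta\le2\eta\,\|\Phi^j_\ell\|_{3\delta}.$$

The function $\Psi^j_\ell*\kappa$ is the convolution of $\Phi^j_\ell$ with a fixed smooth function of compact support. By weak-$*$ convergence, it tends to zero locally uniformly together with its derivatives. Multiplying by a smooth cutoff and using Fourier inversion gives $\|\Psi^j_\ell*\kappa\|_\delta\to0$. Therefore

$$\limsup_j\|\Psi^j_\ell\|_\delta\le2\eta N(3\delta).\tag{10}$$

*Step 4: recovering the norm.* We use the averaging device of Herz and Varopoulos [12]. Since $\psi_q$ is open at $t_0$, there are $\delta'>0$ and Borel maps $y_1,y_2:[-2\delta',2\delta']\to I$, independent of $j$, such that

$$G_q(y_1(s),y_2(t))=s+t,\qquad|G_\ell(y_1(s),y_2(t))|\le\delta\quad\text{for all }\ell.$$

Write $G_\ell(y_1(s),y_2(t))=a_\ell(s)+b_\ell(t)$, and let $\sigma_\ell$ represent $\Psi^j_\ell$ on $[-\delta,\delta]$. For $|z|\le\delta'$, averaging (9) over $|s|\le\delta'$ with $t=z-s$ gives

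$$\Phi^j_q(z)=-\sum_{\ell\ne q}\int\Big[\frac1{2\delta'}\int_{-\delta'}^{\delta'}e^{i\nu a_\ell(s)}e^{i\nu b_\ell(z-s)}\,ds\Big]d\sigma_\ell(\nu).$$

The bracket is $1/(2\delta')$ times a convolution of two functions with $L^2$ norms $\sqrt{2\delta'}$ and $\sqrt{4\delta'}$. By Plancherel's theorem and Cauchy-Schwarz, it is the Fourier transform of a measure of norm at most $\sqrt2$. Hence

$$\|\Phi^j_q\|_{\delta'}\le\sqrt2\sum_{\ell\ne q}\|\Psi^j_\ell\|_\delta.$$

Combining this with (10) for every $q$ gives $N(0+)\le3m\eta\,N(3\delta)$. Letting $\delta\to0$ gives $N(0+)\le3m\eta\,N(0+)$. This is impossible, since $3m\eta<1$ and $0<N(0+)<\infty$. ∎

## 5. Discussion

The change from $2n+1$ to $2n^2+1$ is visible in Lemma 1. At any one point at most $n$ of the $m$ terms are wrong, so the uniform error is at most $2n/m$. This is the count behind Kolmogorov's width. To correct the error with summable amplitudes, one must measure it in $V$, where Markov's inequality gives $2n^2/m$. Theorems 2 and 3 show that this loss is not an artifact of the construction.

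The results have three limitations. First, the constants have not been optimized, so the separation from width $2n+1$ is an asymptotic statement. Second, Theorem 2 concerns exponentially small errors. Some restriction on the error is necessary, because one step of the proof of Theorem 1 approximates (5) with amplitude at most $1$ and error at most $2n/m+n\delta$. Third, Theorem 3 leaves a factor $\log n$ and assumes the Lorentz-Sprecher form. We do not know whether it extends to all additive inner layers, or whether $K(n,2n+1)$ is finite for large $n$.

## 6. Conclusion

The sinusoidal approximation theorem can be strengthened to an exact representation with summable amplitudes, prescribed frequencies and phases, and a fixed Lipschitz inner layer. The functions so represented are precisely those in $V$. Width of order $n^2$ is necessary and sufficient for dimension-free amplitudes. At width $2n+1$ in high dimension, approximation can require exponentially large amplitudes, and no Lorentz-Sprecher inner layer represents all of $V$.
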